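# The Generalized Bellman Equation Is Nearly Additive On Symmetric Costs, With Application To Orlicz Norms And Demand Charges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Bellman Equation (GBE) of Jones and Peet solves Multi-Stage Optimization Problems (MSOPs) whose cost is monotonically backward separable. We ask how much is lost when a cost outside this class is replaced by the best surrogate inside it. For worst-case additive costs that ignore the order of the stages, we show that the loss, uniformly in the horizon, is within a universal constant of the loss of the classical Bellman equation combined with a line search. The surrogate may be discontinuous, non-convex and time-varying. For a symmetric norm of $T$ stage costs, the loss is within a universal constant of the distance to the Orlicz norms, and its largest value has order $\log T/\log\log T$. For demand charges the asymptotically optimal factor is 2.

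## 1 Introduction

Many planning problems are Multi-Stage Optimization Problems (MSOPs) of the form

$$
\begin{aligned}
&\min\ J(y_1,\dots,y_T)\quad\text{subject to}\\
&x(0)=x_0,\quad x(t+1)=f(x(t),u(t),t),\quad x(t)\in X_t,\quad u(t)\in U,\\
&y_{T-t}=c_t(x(t),u(t))\in A .
\end{aligned}\tag{1}
$$

Each stage produces an output, such as a stage cost or a vector of consumed resources. We number the outputs backward from the terminal time. If $J(y)=\sum_i g(y_i)$, Bellman's equation solves the problem. Jones and Peet [13] showed that if

$$J(y)=\phi_T(y_T,\phi_{T-1}(y_{T-1},\dots\phi_1(y_1,0)\dots)),$$

with each $\phi_i$ nondecreasing in its last argument, then under mild regularity the problem is solved by the Generalized Bellman Equation (GBE),

$$V(x,T)=0,\qquad V(x,t)=\inf_{u\text{ feasible}}\phi_{T-t}\big(c_t(x,u),V(f(x,u,t),t+1)\big).$$

Such costs are called monotonically backward separable. They also showed that a running cost plus a peak charge need not have this form, and noted that little is known about the structure of the class.

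For a cost outside the class, one can still choose a backward separable surrogate, once for all dynamics, and solve its GBE. We ask how good the best surrogate is, and write $\beta(J)$ for the approximation ratio it guarantees. The classical competitor guesses the optimal cost, solves an additive problem adapted to the guess, and searches over the guess. We write $\alpha(J)$ for the ratio of that method.

Our main result, Theorem 9, concerns costs that are invariant under permutations of the stages and are suprema of nonnegative additive costs. With both ratios taken uniformly over the horizon,

$$\alpha(J)/28\le\beta(J)\le 8\,\alpha(J).$$

For these costs the GBE can therefore always remove the line search, but it improves the guarantee by at most a constant factor. For a symmetric norm $N$, Theorem 11 gives a statement at each fixed horizon,

$$\omega(N)/64\le\beta(N)\le2\,\omega(N),$$

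where $\omega(N)$ is the multiplicative distance from $N$ to the Orlicz norms. Theorem 13 shows that the largest values of $\omega$ and $\beta$ have order $\log T/\log\log T$. Section 4 treats demand charges, and Section 5 shows that symmetry cannot be dropped.

Monotone recursions as a model of dynamic programming go back at least to Karp and Held [16]. Their sublevel sets are the monotone branching programs of [17]. The exact additive representation theorems of Bohnenblust [4] and Gorman [11] need continuity and separability of overlapping groups of variables. We assume only that a one-directional recursion is within a factor of the cost.

The closest earlier result is Kalton's correspondence between Orlicz norms and iterates of a fixed norm on $\mathbb R^2$ ([15]; see [3, Sec. 5.3]). Up to the constant, it gives the upper bound of Theorem 11. It gives the lower bound for surrogates that are themselves such iterates. General surrogates can do more: Section 5 uses rounding to approximate a norm that is far from every additive test.

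For arbitrary symmetric norms, Andoni et al. [1, App. B] obtain an Orlicz-type description with logarithmic loss, and Chen et al. [5, Thm. 4.5] reduce norm minimization to additive minimization with logarithmic loss. Theorem 13 improves the logarithm and proves a matching lower bound for all scalar recursions. Methods that enlarge the state, such as [12], [14] and the path algorithm of [5], are not subject to our lower bounds.

## 2 Multi-Stage Optimization Problems With Symmetric Cost Functions

We call the outputs *letters* and their sequences *words*. The alphabet $A$ contains an *idle* letter $0$ and at least one other letter. The word $y_E$ agrees with $y$ on the stages in $E$ and is idle elsewhere. The word $a^n$ consists of $n$ copies of $a$ followed by idle letters, and $J(a):=J(a^1)$.

**Definition 1** ([13]). A function $K:A^T\to\mathbb R$ is **monotonically backward separable** (MBS) if $K=z_T$, where

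$$z_0(y)=0,\qquad z_i(y)=\phi_i(y_i,z_{i-1}(y)),$$

and each $\phi_i(a,\cdot)$ is nondecreasing on the image of $z_{i-1}$.

Our lower bounds assume nothing else. The maps we construct are right-continuous in $z$, and bounded when the costs of single letters are bounded, as [13] requires for the GBE.

**Definition 2.** For $J:A^T\to[0,\infty)$, the **Bellman ratio** $\beta(J)$ is the infimum of the numbers $D\ge1$ for which some MBS function $K$ satisfies $J\le K\le DJ$.

We first check that this number measures the loss in optimization.

**Lemma 3.** *$\beta(J)$ is the infimum of the $D\ge1$ for which some MBS function $K$ has the following property: in every MSOP of Form (1), every $K$-optimal trajectory has $J$-cost at most $D$ times the optimum.*

**Proof.** If $J\le K\le DJ$, the property is immediate. Conversely, any two words are the only feasible outputs of some MSOP, in which the first input selects one of two branches. The property thus gives $J(y')\le DJ(y)$ whenever $K(y')\le K(y)$. The function $\tilde K(y)=\sup\{J(y'):K(y')\le K(y)\}$ is a nondecreasing function of $K$, so it is MBS, and $J\le\tilde K\le DJ$. ∎

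**Definition 4.** A function $J:A^T\to[0,\infty)$ is **symmetric worst-case additive** (SWA) if:

1. $J$ is invariant under permutations of the stages, and $J(a)>0$ for $a\ne0$.
2. $J$ is a pointwise supremum of functions $\ell(y)=\sum_i\ell_i(y_i)$ with $\ell_i\ge0$ and $\ell_i(0)=0$.

A function on words of all lengths is SWA if it is SWA on every $A^T$ and is unchanged by appending idle letters. In that case $\beta(J):=\sup_T\beta(J|_{A^T})$.

The second condition is fractional subadditivity [9]. It implies $J(y_E)\le J(y)\le J(y_E)+J(y_{E^c})$. Symmetric norms of stage costs are SWA. So are monotone norms of a total resource vector, and the number of distinct non-idle letters.

**Definition 5.** Let $J$ be SWA on words of all lengths. Its **additive ratio** $\alpha(J)$ is the infimum of the $C\ge1$ such that, for each $s>0$, some $g_s:A\to[0,\infty)$ with $g_s(0)=0$ satisfies, for all words,

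$$J(y)\le s\ \Longrightarrow\ \sum_i g_s(y_i)<s\ \Longrightarrow\ J(y)\le Cs.\tag{2}$$

Bellman's equation with stage cost $g_s$ finds a trajectory passing this test whenever $s$ is at least the optimal cost. Bisection on $s$ then gives a ratio arbitrarily close to $C$. A related quantity for voting games is the critical threshold value of [10].

### 2.1 Packing And Covering With Interval Partitions

The main result rests on two facts about partitions of a finite, nonempty, linearly ordered set $R$ into nonempty intervals, which we call *cells*. In both lemmas $(P_i)_{i\in I}$ is a finite family of such partitions, repetitions allowed, and

$$W=\sum_{i\in I}1/|P_i|.$$

The first is the coloring argument used for interval scheduling in [2].

**Lemma 6.** *For some integer $M\ge1$ there is a list of $M(1+W)$ subsets of $I$ such that each index belongs to exactly $M$ of them and, for each listed set $E$, one can choose pairwise disjoint cells, one from each $P_i$ with $i\in E$.*

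**Proof.** Let $M$ be a common multiple of the $|P_i|$. Take $M/|P_i|$ copies of each cell of $P_i$, tagged with $i$. Each tag occurs $M$ times, and each point lies in $MW$ copies.

Color the copies in order of their left endpoints, giving different colors to copies that intersect or share a tag. An earlier copy that meets the current one contains its left endpoint. Hence fewer than $M+MW$ colors are forbidden at any step. The tag sets of the $M(1+W)$ color classes form the required list. ∎

The second is a form of chore division with unequal shares; compare [7], [8].

**Lemma 7.** *If $W\ge12$, then $R$ can be covered using at most one cell from each $P_i$.*

**Proof.** In Part 1 we allow several cells from each partition. In Part 2 we merge partitions of comparable size.

**Part 1 of proof:** Let $Q_0,\dots,Q_L$ be interval partitions with $n_j=|Q_j|$. Suppose that integers $m_j\ge0$ satisfy

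$$\sum_{j=0}^L\frac{(m_j-j)_+}{n_j}\ge1.\tag{3}$$

We show by induction on $L$ that $R$ can be covered with at most $m_j$ cells from each $Q_j$.

If $m_0\ge n_0$, as must happen when $L=0$, use $Q_0$. Otherwise put $\gamma=m_0/n_0<1$. Arrange the cells of $Q_0$ cyclically and remove $m_0$ consecutive cells, starting at a uniformly random one. On the remaining nonempty set, $Q_j$ induces an interval partition with $n_j'\ge1$ cells.

A cell of $Q_j$ that meets $b+1$ cells of $Q_0$ disappears with probability at least $(m_0-b)/n_0$. The numbers $b$ sum to at most $n_0-1$ over the cells of $Q_j$. Therefore

$$\mathbb E\,n_j'\le(1-\gamma)n_j+1.$$

Put $q_j=(m_j-j)_+/((1-\gamma)n_j)$. Eqn. (3) gives $\sum_{j\ge1}q_j\ge1$. By Jensen's inequality,

$$\mathbb E\,\frac{(m_j-j+1)_+}{n_j'}\ge\frac{(m_j-j+1)_+}{(1-\gamma)n_j+1}\ge\min\{q_j,1\}.$$

The right sides sum to at least 1 over $j\ge1$. For some outcome, the induced partitions, renumbered from 0, therefore satisfy Eqn. (3). The induction hypothesis covers the remaining set.

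**Part 2 of proof:** We may assume every $|P_i|\ge2$. For $j\ge0$, let class $j$ consist of the $M_j$ indices with $2^j<|P_i|\le2^{j+1}$, and put $m_j=\lceil M_j/2\rceil$. For an empty class let $Q_j=\{R\}$.

For a nonempty class, build $Q_j$ from left to right. Each cell is the longest interval that lies within a single cell for at least $m_j$ partitions of the class. If a non-final cell is extended by one point, more than $M_j/2$ of these partitions have a cut inside it. No cut is counted twice, and there are at most $M_j(2^{j+1}-1)$ cuts. Thus $|Q_j|\le2^{j+2}$, and

$$\sum_j\frac{(m_j-j)_+}{|Q_j|}\ge\sum_j\frac{M_j/2-j}{2^{j+2}}\ge\frac W8-\frac12\ge1.$$

By Part 1, $R$ is covered with at most $m_j$ cells from each $Q_j$. Each such cell lies within a cell of $P_i$ for at least $m_j$ indices $i$ of class $j$. We can therefore assign distinct indices to these cells one at a time. ∎

### 2.2 Main Result: Extracting An Additive Cost From A Backward Separable Function

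We next assign a weight to each letter by running the recursion on words that repeat that letter.

**Proposition 8.** *Let $A$ be finite, let $J:A^T\to[0,\infty)$ be SWA, and let $K$ be MBS with $J\le K\le DJ$. Let $s\ge\max_aJ(a)$, and let $\nu_a$, for $a\ne0$, be positive integers with $\sum_a\nu_a\le T$. Then there are integers $1\le n_a\le\nu_a$ with the following properties, where $g(0)=0$, $g(a)=1/n_a$ and $A^\circ=\{a\neq0:n_a<\nu_a\}$:*

*(a) $J(a^{n_a})\le(D+1)s$ for every $a\ne0$.*

*(b) $J(y)\le(D+1)s\,\big(1+\sum_ig(y_i)\big)$ for every $y\in A^T$.*

*(c) If $J(y)\le s$, then $\sum_{i:\,y_i\in A^\circ}g(y_i)<12$.*

**Proof.** First replace $\phi_i(0,z)$ by $\min_{a\in A}\phi_i(a,z)$. By induction, the new $z_i(y)$ is the minimum of the old $z_i(y')$ over the words $y'$ that agree with $y$ at its non-idle stages. Hence $J\le K\le DJ$ still holds. We now have two comparison rules.

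- **(R1)** If $z_{i-1}(y)\le z_{i-1}(y')$ and $y_i\in\{0,y_i'\}$, then $z_i(y)\le z_i(y')$.
- **(R2)** If $y,y'$ are idle after stage $i$ and $z_i(y)\le z_i(y')$, then $K(y)\le K(y')$.

Call a word *low* if $K(y)\le Ds$, and *high* otherwise. Low words have $J\le Ds$, and high words have $J>s$.

**Part 1 of proof (construction):** For each $a\ne0$ we build a word $w^a$, initially idle. Call $a$ *live* if its current word is low and has fewer than $\nu_a$ non-idle letters. At step $i=1,2,\dots$, choose a live letter $\pi_i$ that minimizes $z_{i-1}(w^a)$ among the live letters, and write $\pi_i$ at stage $i$ of $w^{\pi_i}$. Stop when no letter is live.

The process takes $\tau\le\sum_a\nu_a\le T$ steps. A letter that ceases to be live never becomes live again. The value $z_{i-1}(w^a)$ does not change from step $i$ onward.

Let $n_a$ be the number of times $a$ is chosen. The idle word is low, so $n_a\ge1$. The word $w^a$ was low before its last letter was written, so subadditivity gives (a).

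If $a$ is chosen at steps $i_1<\dots<i_{n_a}$, cut $R=\{1,\dots,\tau\}$ immediately before each of $i_2,\dots,i_{n_a}$. This gives a partition $P_a$ with $n_a$ cells. Each cell contains exactly one step at which $a$ is chosen, called its *anchor*. We regard cells as labelled by their letters, so distinct cells have distinct anchors. For a family $F$ of cells, let $y^F$ carry each cell's letter at its anchor and be idle elsewhere.

**Part 2 of proof (packings are low):** Suppose the cells of $F$ are pairwise disjoint and none contains $\tau$. We show that $y=y^F$ is low.

Say that $y$ is *behind at $i$* if $z_{i-1}(y)\le z_{i-1}(w^{\pi_i})$. This holds at $i=1$. Suppose it holds at some $i<\tau$.

- If $y_i=0$, then $y$ is behind at $i+1$. This follows from (R1), because $\pi_{i+1}$ was live at step $i$.
- If $y_i\ne0$, then $i$ is the anchor of a cell of $F$. That cell ends at $i'-1$, where $i'\le\tau$ is the next step at which $\pi_i$ is chosen. By disjointness, $y$ and $w^{\pi_i}$ agree on stages $i,\dots,i'-1$. Thus $y$ is behind at $i'$.

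It follows that $y$ is behind at $\tau$. Now $y$ is idle from stage $\tau$ on, and $w^{\pi_\tau}$ was low before step $\tau$. By (R2), $y$ is low.

**Part 3 of proof (coverings are high):** Suppose the cells of $F$ have letters in $A^\circ$ and cover $R$. We show that $y=y^F$ is high.

If $\pi_k\in A^\circ$, then $\pi_k$ minimizes $z_{k-1}(w^b)$ over all $b\in A^\circ$. For live $b$ this is the selection rule. Any other $b\in A^\circ$ has a high word at that time, so (R2) applies.

We prove by induction that

$$z_i(y)\ge\min_{b\in A^\circ}z_i(w^b)\qquad(0\le i\le\tau).\tag{4}$$

The case $i=0$ is trivial. For $i\ge1$, take a cell of $F$ containing $i$, with letter $a$ and anchor $k$.

- If $k>i$, then $w^a$ is idle on stages $1,\dots,i$.
- If $k\le i$, the induction hypothesis and the preceding paragraph give $z_{k-1}(y)\ge z_{k-1}(w^a)$. Both words have $a$ at stage $k$, and $w^a$ is idle on stages $k+1,\dots,i$.

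In either case (R1) gives $z_i(y)\ge z_i(w^a)$, which proves Eqn. (4). The final words $w^b$ with $b\in A^\circ$ are all high. By Eqn. (4) at $i=\tau$ and (R2), so is $y$.

**Part 4 of proof (conclusion):** Given $y$, apply Lemma 6 to the partitions $P_{y_i}$ with $y_i\ne0$, so that $W=\sum_ig(y_i)$. For each listed set $E$, the word $y_E$ is a permutation of $y^F$ for a disjoint family $F$. At most one cell of $F$ contains $\tau$. Part 2 and subadditivity give $J(y_E)\le(D+1)s$. For each function $\ell$ in Defn. 4,

$$M\ell(y)=\sum_E\ell(y_E)\le M(1+W)(D+1)s.$$

Taking the supremum over $\ell$ proves (b).

If the sum in (c) is at least 12, Lemma 7 gives a covering family $F$, with letters in $A^\circ$, such that $y^F$ is a permutation of some $y_E$. By Part 3, $J(y)\ge J(y^F)>s$. This proves (c). ∎

We now compare the two ratios. The upper bound uses the doubling method from online algorithms [6].

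**Theorem 9.** *Let $A$ be any alphabet and let $J$ be SWA on words of all lengths. Then*

$$\alpha(J)\le14(\beta(J)+1)\qquad\text{and}\qquad\beta(J)\le4(\alpha(J)+1).$$

*In particular, $\alpha(J)/28\le\beta(J)\le8\alpha(J)$.*

**Proof. Part 1 of proof:** Fix $D>\beta(J)$ and $s>0$, and let $A_s=\{a:J(a)\le s\}$. We seek $g\in[0,1]^{A_s}$ with $g(0)=0$ such that, for every word over $A_s$ and every $\varepsilon\in(0,1)$,

$$J(y)\le(D+1)s\Big(1+\sum_ig(y_i)\Big),\qquad J(y)\le s\Rightarrow\sum_ig(y_i)\le12+\varepsilon.$$

These conditions are closed, so by Tychonoff's theorem it suffices to satisfy finitely many. Those involve a finite alphabet $A'\ni0$, words of length at most some $l$, and a smallest $\varepsilon$. Apply Prop. 8 with all $\nu_a=\nu\ge l/\varepsilon$ and $T=\nu|A'|$. Letters outside $A^\circ$ contribute at most $l/\nu\le\varepsilon$ to each sum, so the conditions hold.

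Set $g_s=sg/13$ on $A_s$ and $g_s=s$ elsewhere. Then Eqn. (2) holds with $C=14(D+1)$.

**Part 2 of proof:** Suppose Eqn. (2) holds. For $a\ne0$, let $\kappa(a)$ be the least number $2^k$, $k\in\mathbb Z$, with $2^k\ge J(a)$, and let $\kappa(0)=0$. At every stage use the map given by $\phi(a,0)=\kappa(a)$ and

$$\phi(a,z)=\max\{\kappa(a),\min\{z+g_s(a),2s\}\}\quad\text{for }z\in[s,2s),\ s\in2^{\mathbb Z}.$$

This map is nondecreasing in $z$, and $\phi(a,z)\ge z$. The recursion enters any band $[s,2s)$ at the value $s$. A letter $a$ that keeps it in that band adds exactly $g_s(a)$.

Suppose the final value lies in $[S,2S)$. For each visited band $[s,2s)$, the entering letter has cost at most $s$. The subsequent letters that stay in the band have total weight less than $s$, so their joint cost is at most $Cs$. Summing over bands gives $J(y)\le2(C+1)S$.

Now consider the letter $a$ that enters the last band. If $\kappa(a)=S$, then $J(a)>S/2$. Otherwise $a$ and the letters that stayed in the preceding band have total $g_{S/2}$-weight at least $S/2$. In both cases $J(y)>S/2$.

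The function $K=2(C+1)S$, with $K=0$ on the idle word, is a nondecreasing function of the final value. It is therefore MBS, and $J\le K\le4(C+1)J$. ∎

**Example (several resources).** Let $A=\mathbb R_+^d$ and $J(y)=\|\sum_iy_i\|_p$ with $1\le p\le\infty$. Weights proportional to $\|a\|_1$ give $\alpha(J)\le d^{1-1/p}$. Conversely, the word listing the $d$ unit vectors passes the test at $s=d^{1/p}$. So does the word repeating the lightest unit vector $d$ times, whose cost is $d$. Thus $\alpha(J)=d^{1-1/p}$. By Theorem 9, no GBE improves on adding up the resources by more than a factor 28 uniformly in the horizon.

## 3 Application: Symmetric Norms Of The Stage Costs

In this section $A=[0,\infty)$, the horizon $T$ is fixed, and $N$ is a norm on $\mathbb R^T$ invariant under permutations and sign changes. Put $\sigma(k)=N(1^k)$. Averaging over permutations shows that $\sigma(k)/k$ is nonincreasing.

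**Definition 10.** An **Orlicz function** is a convex $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$ and $G\not\equiv0$. Its norm is $\|y\|_G=\inf\{\lambda>0:\sum_iG(|y_i|/\lambda)\le1\}$. The **Orlicz distance** $\omega(N)$ is the infimum of the $C$ such that $\|\cdot\|_G\le N\le C\|\cdot\|_G$ for some Orlicz function $G$.

### 3.1 The Bellman Ratio And The Orlicz Distance

Theorem 9 uses long horizons. For norms, the counts in Prop. 8 can be bounded by a geometric sequence, and the given horizon suffices.

**Theorem 11.** *For every $T$ and every symmetric norm $N$ on $\mathbb R^T$,*

$$\omega(N)/64\le\beta(N)\le2\,\omega(N).$$

**Proof. Part 1 of proof:** The upper bound is a variant of Kalton's construction [15]. Given $G$, use the map

$$\phi(a,z)=\inf\{\lambda>0:z/\lambda+G(a/\lambda)\le1\},$$

which is nondecreasing in $z$. Whenever $z_i>0$ we have $z_i-z_{i-1}=z_iG(y_i/z_i)$. By convexity, $\lambda G(a/\lambda)$ is nonincreasing in $\lambda$.

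Let $y\neq0$. Since $z_T\ge z_i$, we get $z_TG(y_i/z_T)\le z_i-z_{i-1}$. Summing gives $\|y\|_G\le z_T$.

Next put $\lambda=\|y\|_G$. If $z_i>\lambda$, then $z_i-z_{i-1}\le\lambda G(y_i/\lambda)$. Summing from the last index at which $z_i\le\lambda$ gives $z_T\le2\lambda$. Hence $\beta(N)\le2\omega(N)$.

**Part 2 of proof:** Normalize so that $\sigma(1)=1$, and let $K$ be MBS with $N\le K\le DN$. Put $a_j=2^{-j}$. Let $L\ge0$ be least with $a_L\sigma(T)<3(D+1)$. For $0\le j<L$ set

$$r_j=\frac{(D+1)T}{a_j\sigma(T)}\ge2,\qquad \nu_{a_j}=\lfloor r_j\rfloor+1.$$

If $L\ge1$, then $\sum_j\nu_{a_j}\le3r_{L-1}\le T$, and we apply Prop. 8 to $\{0,a_0,\dots,a_{L-1}\}$ with $s=1$. By (a),

$$a_jn_{a_j}\sigma(T)/T\le a_j\sigma(n_{a_j})\le D+1.$$

Hence $n_{a_j}\le r_j$, so every non-idle letter belongs to $A^\circ$.

In all cases set $g(a_L)=g(0)=0$. The entries equal to $a_L$ contribute less than $3(D+1)$ to the norm. For words over $\{0,a_0,\dots,a_L\}$, properties (b) and (c) therefore give

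$$N(y)\le(D+1)\Big(4+\sum_ig(y_i)\Big),\qquad N(y)\le1\Rightarrow\sum_ig(y_i)<12.\tag{5}$$

Let $G$ be the lower convex envelope on $[0,1]$ of the points $(a,g(a))$. Extend it linearly beyond 1, with a slope that is at least 1 and preserves convexity.

Each $y\in[0,1]^T$ is the mean of a random word $y'$ over this alphabet with $\mathbb E\,g(y'_i)=G(y_i)$. Convexity of $N$ and Eqn. (5) give

$$N(y)\le(D+1)\Big(4+\sum_iG(y_i)\Big).$$

This extends to all $y\ge0$, since $N(y)\le N(\min\{y,1\})+\sum_i(y_i-1)_+$.

Suppose now that $N(y)\le1/2$. Delete the entries that are at most $a_L$, on which $G$ vanishes, and round the others up to letters. The resulting word has norm at most 1, so $\sum_iG(y_i)<12$. We have shown that

$$N(y)\le\tfrac12\ \Longrightarrow\ \|y\|_{G/12}\le1\ \Longrightarrow\ N(y)\le16(D+1).$$

Positive multiples of Orlicz norms are Orlicz norms, so $\omega(N)\le32(D+1)\le64D$. ∎

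Exact backward separability is not preserved under addition [13]. For symmetric norms, the approximate property is.

**Corollary 12.** *For symmetric norms $N_1,\dots,N_r$ on $\mathbb R^T$, we have $\beta(\sum_jN_j)\le128\sum_j\beta(N_j)$.*

**Proof.** If $G=\sum_jG_j$, then $\max_j\|y\|_{G_j}\le\|y\|_G\le\sum_j\|y\|_{G_j}$, the second inequality by convexity. Hence $\omega(\sum_jN_j)\le\sum_j\omega(N_j)$. Apply Theorem 11. ∎

### 3.2 The Worst Symmetric Norm

We next find the largest possible ratio. The upper bound uses mixtures of distributions, which Montgomery-Smith and Semenov [18] used to characterize Orlicz spaces. We write $y^*$ for the decreasing rearrangement of $y$.

**Theorem 13.** *As $T\to\infty$, the supremum over symmetric norms on $\mathbb R^T$ satisfies*

$$\Big(\frac1e-o(1)\Big)\frac{\ln T}{\ln\ln T}\le\sup_N\omega(N)\le(4+o(1))\frac{\ln T}{\ln\ln T}.$$

*Consequently $\sup_N\beta(N)=\Theta(\log T/\log\log T)$.*

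**Proof. Part 1 of proof (lower bound):** For $0<q<1$ let

$$N(y)=\sum_k\big(k^q-(k-1)^q\big)y_k^*,$$

and suppose $\|\cdot\|_G\le N\le C\|\cdot\|_G$. Since $\sigma(k)=k^q$, we have $G(k^{-q})\le1/k$ for $k\le T$.

Put $H=\lceil1+\ln T\rceil$. Let $y_k=(kH)^{-q}$ for $k\le T/H$, and $y_k=0$ otherwise. Then $\sum_kG(y_k)\le\sum_{k\le T}1/(kH)\le1$, so

$$C\ge N(y)\ge\sum_{k\le T/H}qk^{q-1}(kH)^{-q}\ge qH^{-q}\ln(T/H).$$

Taking $q=1/\ln H$ gives the lower bound.

**Part 2 of proof (a linear program):** Let $B$ and $B^*$ be the nonnegative parts of the unit balls of $N$ and its dual norm. Fix $\varepsilon\in(0,1)$. Intersecting with a fine grid gives finite sets $\mathcal Y\subset B$ and $\mathcal Z\subset B^*$ whose convex hulls contain $(1-\varepsilon)B$ and $(1-\varepsilon)B^*$.

Let $a$ range over the entries of vectors in $\mathcal Y$, and $b$ over those in $\mathcal Z$. Minimize $\Lambda=\Lambda_1+\Lambda_2$ subject to $g(a),h(b)\ge0$ and

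$$g(a)+h(b)\ge ab,\qquad\sum_ig(y_i)\le\Lambda_1\ \ (y\in\mathcal Y),\qquad\sum_ih(\xi_i)\le\Lambda_2\ \ (\xi\in\mathcal Z).$$

From an optimal solution define the Orlicz function $G(t)=\max\{0,\max_b(tb-h(b))\}$. Since $G(a)\le g(a)$, convexity gives $\sum_iG(y_i)\le\Lambda_1$ on $(1-\varepsilon)B$. Conversely, if $\sum_iG(y_i)\le\Lambda_1+\varepsilon$, then $\langle y,\xi\rangle\le\Lambda+\varepsilon$ for all $\xi\in\mathcal Z$. Therefore

$$\omega(N)\le(\Lambda+\varepsilon)/(1-\varepsilon)^2.\tag{6}$$

By linear programming duality, there are random vectors $y\in\mathcal Y$ and $\xi\in\mathcal Z$, which we take to be independent, and weights $\mu(a,b)\ge0$, such that

$$\Lambda=\sum_{a,b}ab\,\mu(a,b),\qquad\sum_b\mu(a,b)\le\mathbb E\,\#\{i:y_i=a\},\qquad\sum_a\mu(a,b)\le\mathbb E\,\#\{i:\xi_i=b\}.$$

Let $Y(s)=\#\{i:y_i>s\}$ and $Z(r)=\#\{i:\xi_i>r\}$. Denote their means by $\bar Y,\bar Z$ and their largest possible values by $\hat Y,\hat Z$. Writing $ab$ as the area of a rectangle gives

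$$\Lambda\le\int_0^\infty\!\!\int_0^\infty\min\{\bar Y(s),\bar Z(r)\}\,ds\,dr.\tag{7}$$

For every outcome we also have

$$\int_0^\infty\!\!\int_0^\infty\min\{Y(s),Z(r)\}\,ds\,dr=\sum_ky_k^*\xi_k^*\le1.\tag{8}$$

**Part 3 of proof (estimating the integral):** Fix an integer $M\ge2$. We cover the domain in Eqn. (7) by three regions.

In the first region, $\hat Y\le M\bar Z$ and $\hat Z\le M\bar Y$. There $\max\{Y,Z\}\le M\max\{\bar Y,\bar Z\}$, so independence gives

$$\bar Y\bar Z=\mathbb E[YZ]\le M\max\{\bar Y,\bar Z\}\,\mathbb E\min\{Y,Z\}.$$

Thus $\min\{\bar Y,\bar Z\}\le M\,\mathbb E\min\{Y,Z\}$. By Eqn. (8), this region contributes at most $M$.

In the second region, $\hat Y(s)>M\bar Z(r)$. Let $k$ be the least of $1,M,M^2,\dots$ with $\bar Z(r)\le k$. Then $k\le\hat Y(s)\le T$. Some vector of $B$ has $k$ entries exceeding $s$, so $s\le1/\sigma(k)$. The region therefore contributes at most

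$$\sum_{k=M^j\le T}\frac1{\sigma(k)}\int_0^\infty\min\{\bar Z(r),k\}\,dr.$$

Any $k$ entries of $\xi\in B^*$ sum to at most $\sigma(k)$. Hence fewer than $k$ entries exceed $\rho=\sigma(k)/k$, and

$$\int_0^\infty\min\{\bar Z(r),k\}\,dr\le k\rho+\mathbb E\sum_i(\xi_i-\rho)_+\le2\sigma(k).$$

So the second region contributes at most $2(1+\log_MT)$.

In the third region, $\hat Z(r)>M\bar Y(s)$. Exchanging $N$ and its dual gives the same bound. Letting $\varepsilon\to0$ in Eqn. (6), we obtain

$$\omega(N)\le M+4+4\log_MT.$$

Choose $M=\lceil\ln T/(\ln\ln T)^2\rceil$. The statement about $\beta$ follows from Theorem 11. ∎

This is an existence result. We make no claim about the time needed to compute $G$ from $N$.

## 4 Application: Demand Charges

A bill with a demand charge adds a multiple of the peak consumption to the total consumption [14]. This is the type of cost shown in [13] not to be backward separable. For an integer $\lambda\ge1$, consider

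$$J^+(y)=\|y\|_1+\lambda\|y\|_\infty,\qquad J^\vee(y)=\max\{\|y\|_1,\lambda\|y\|_\infty\}.$$

**Proposition 14.** *The map $\phi(a,z)=a+\max\{z,\lambda a\}$ guarantees ratio 2 for both $J^+$ and $J^\vee$. If $T\ge14\lambda^2$, then $\beta(J^+)\ge2-O(\lambda^{-1/2})$ and $\beta(J^\vee)\ge2-O(\lambda^{-1})$.*

**Proof.** The recursion produces $K(y)=\max_i(\lambda y_i+\sum_{j\ge i}y_j)$. Since $J^\vee\le K\le J^+\le2J^\vee$, the upper bounds follow.

**Part 1 of proof ($J^+$):** Let $\lambda\ge5$, and suppose an MBS function lies between $J^+$ and $DJ^+$, with $D\le2$. Run the construction of Prop. 8 with letters $a=\lambda^{-1}$ and $b=\lambda^{-2}$, level $s=1+\lambda^{-1/2}$, and $\nu_a=\nu_b=7\lambda^2$.

By (a), $n_a,n_b\le6\lambda^2$, so both final words are high. Their costs exceed $s$, which gives $n_a>\sqrt\lambda$ and $n_b>\lambda^2$.

The partitions $P_a$ and $P_b$ have at most $n_a+n_b-1$ intersecting pairs of cells. Some non-final cell of $P_a$ thus meets at most $1+n_b/(n_a-1)$ cells of $P_b$. Let $F$ consist of this cell and all non-final cells of $P_b$ disjoint from it. By Part 2 of the proof of Prop. 8, $y^F$ is low. Hence

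$$D(1+\lambda^{-1/2})\ge J^+(y^F)\ge2-\frac1{\sqrt\lambda-1}-\frac2{\lambda^2}.$$

**Part 2 of proof ($J^\vee$):** Suppose $J^\vee\le K\le DJ^\vee$ with $K$ MBS, and take $\rho>D(1+1/\lambda)$. Divide the first $\lambda^2$ stages into $\lambda$ blocks of length $\lambda$. Define words, idle except as stated:

- $p^{(k)}$ has $\rho^k/\lambda$ at stage 1.
- $v^{(k)}$ has $\rho^k/\lambda$ at stage 1 and throughout block $k$.
- $w^{(k)}$ has $\rho^j/\lambda$ throughout block $j$, for each $j\le k$.

We claim that $z_{k\lambda}(w^{(k)})\le z_{k\lambda}(v^{(k)})$. For $k=1$ the words coincide. Since $K(v^{(k)})<\rho^{k+1}\le K(p^{(k+1)})$, the claim for $k$ and monotonicity give $z_{k\lambda}(w^{(k)})<z_{k\lambda}(p^{(k+1)})$. Filling block $k+1$ of both words with $\rho^{k+1}/\lambda$ gives the claim for $k+1$.

At $k=\lambda$ we obtain $\sum_{j=1}^{\lambda}\rho^j\le K(w^{(\lambda)})<\rho^{\lambda+1}$. Thus $\rho>\sum_{j=0}^{\lambda-1}\rho^{-j}$, which forces $\rho\ge2-2^{1-\lambda}$. ∎

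The norm $J^\vee$ is the limit, as $k\to\infty$, of the Orlicz norms of $G(a)=a+k(a-1/\lambda)_+$. Hence $\omega(J^\vee)=1$, and the constant 2 in Theorem 11 is optimal.

## 5 Comparison With Costs That Depend On The Order Of The Stages

Without symmetry, the GBE can be far more accurate than any additive test. Let $T=m^2$, and regard stage $(r-1)m+j$ as hour $j$ of day $r$. Define

$$N_{\rm day}(y)=\max_r\sum_jy_{r,j},\qquad N_{\rm hour}(y)=\max_j\sum_ry_{r,j}.$$

These norms differ only by a permutation of the stages.

**Proposition 15.** *We have $\beta(N_{\rm day})\le4$ and $\beta(N_{\rm hour})=\sqrt T$. For either norm, a test of Form (2) requires $C\ge\sqrt T$, even if its weights may depend on the stage.*

**Proof.** For $N_{\rm day}$, add each stage cost to $z$, and at the end of each day round $z$ down to a power of 2, leaving 0 unchanged. Let $P=N_{\rm day}(y)>0$, and let $Q\le2P$ be the least power of 2 exceeding $P$. The end-of-day values are nondecreasing, and they exceed $P/2$ after the worst day. They never exceed $Q$, because $Q+P<2Q$. This gives ratio 4.

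For $N_{\rm hour}$, the surrogate $\|y\|_1$ has ratio $m$. Given any MBS function $K$, build a word $y$ as follows. On day $r$, put a single 1 at the previously unused hour that maximizes $z_{rm}$. Let $y'$ have a single 1 every day, at the hour that $y$ uses last. That hour was available on every day, so $z_{rm}(y')\le z_{rm}(y)$ by induction. Since $N_{\rm hour}(y)=1$ and $N_{\rm hour}(y')=m$, the ratio is at least $m$.

Finally, consider a test for $N_{\rm day}$ at $s=1$. On each day, put a 1 at the stage where it has the greatest weight. This word has cost 1, so its total weight is less than 1. On some day, the letter 1 therefore weighs less than $1/m$ at every stage. Filling that day with ones passes the test and costs $m$. Permuting the stages gives the same bound for $N_{\rm hour}$. ∎

## 6 Conclusion

For symmetric worst-case additive costs, one solution of the GBE is as accurate as Bellman's equation with a line search, and no more accurate, up to universal constants and uniformly in the horizon. A family of symmetric norms admits constant-factor backward separable surrogates exactly when it is uniformly equivalent to Orlicz norms. The worst symmetric norm loses a factor of order $\log T/\log\log T$, while demand charges lose at most a factor 2, which is asymptotically optimal. We have not optimized the other constants.
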